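# Limits of Fixed-Window Objectives for Learning Markov State Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Allen et al. (2021) give two conditions under which a state abstraction is Markov, along with an objective for learning one. The objective demands more than the conditions do, so it rejects some small Markov abstractions. We show that no change of loss fully closes this gap. Consider any objective that depends only on the distribution of $H$ consecutive encoded transitions, for a fixed $H$, under stationary random exploration. On linear-Gaussian MDPs of dimension at most $2H+1$, it either rejects an abstraction satisfying both conditions or has a non-Markov minimizer. No continuity is assumed. On finite MDPs, a bounded objective that accepts all such abstractions gives exponentially small excess loss to some encoder that is inverse-polynomially far from Markov. For $H=1$, if minimizers are always Markov and the optimal loss is locally Lipschitz, then minimizers use every state direction of a generic linear-Gaussian system that has a two-dimensional Markov projection. Finally, we close part of the gap: a convex one-step objective returns the coarsest abstraction that is both Markov and a bisimulation of the transitions.

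## 1 Introduction

An agent with rich observations needs a representation that is small and still Markov. A common approach passes each observation through a shared encoder and computes a loss from the resulting codes and the actions. No part of the loss sees the raw observation, so nothing has to be reconstructed.

Allen et al. (2021) give this approach a theoretical basis. They prove that an Inverse Model condition and a Density Ratio condition together make an abstraction Markov, and they design a loss for each. They also observe that the losses overshoot. Minimizing them enforces kinematic inseparability, which forbids merging states whose incoming or outgoing dynamics differ. One would like a loss that accepts everything their theorem allows and still has only Markov minimizers.

We prove that there is no such loss among those computed from a fixed number of encoded transitions under stationary random exploration (Theorem 1). The counterexamples are small linear-Gaussian systems, and the loss may be any function of the distribution of those transitions. The reason is that an encoder can give up an arbitrarily small amount of information about the last action in exchange for a large apparent gain further downstream. A correct objective must rank these two quantities lexicographically, which no real-valued function can do.

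We then measure the cost in two settings. For one-step objectives with Markov minimizers and a locally Lipschitz optimal loss, a generic $d$-dimensional linear-Gaussian system with a two-dimensional Markov projection is encoded using all $d$ directions (Theorem 2). On MDPs with $n$ states, a bounded objective that accepts all abstractions satisfying the two conditions has a margin exponentially small in $n/H$. The objective of Allen et al. has an inverse-polynomial margin on the same instances (Theorem 3).

Some improvement is possible. We construct a one-step objective whose minimizer is the coarsest abstraction that is sufficient in both directions of time (Theorem 4). It accepts every kinematic inseparability abstraction, and it also discards independent exogenous processes.

## 2 Background

An MDP $M$ has a standard Borel state space $X$, actions in a Euclidean space, and a transition kernel $T$. Rewards appear only in Corollary 1.1. As in offline pretraining, actions are drawn independently from a fixed distribution. In our examples it is uniform on $\{\pm1\}$ or standard normal. The state has a stationary distribution $\mu$, which we regard as part of $M$, and we index the exploration process by all integers. A prime denotes the next timestep.

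### 2.1 State Abstraction

An *encoder* $\psi$ is a probability kernel from $X$ to a standard Borel latent space. It is applied independently at each step to produce $z_t\sim\psi(\cdot|x_t)$. An *abstraction* $\phi$ is a deterministic encoder. Randomized encoders describe what deterministic ones can do when observations also contain independent continuous sensor noise.

**Definition 1 (Markov Encoder).** An encoder is *Markov* if, under the exploration process,
$$x_t\perp (z_{t-i},a_{t-i})_{i\ge1}\mid z_t .$$

This is the belief-based definition of Allen et al., imposed for the exploration policy only. Asking for so little strengthens our lower bounds. We measure violations by the *defect*
$$\Delta(\psi):=\mathbb E\,\mathrm{TV}\big(\Pr(x'\in\cdot\mid z',a,z),\ \Pr(x'\in\cdot\mid z')\big),$$
where TV is total variation distance.

Written as conditional independences, the conditions of Allen et al. are:

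1. **Inverse Model.** $a\perp(x,x')\mid(z,z')$.
2. **Density Ratio.** $x'\perp z\mid z'$.

We call an abstraction *admissible* if, starting from $\mu$, both hold at every timestep under every policy that sees only the abstract state. Their main theorem says that admissible abstractions are Markov.

### 2.2 Training Objectives

**Definition 2 (Objective).** Fix a latent space and an integer $H\ge1$. An *objective with window $H$* is any function $F$ from distributions of $(z_0,a_0,\dots,a_{H-1},z_H)$ to $[-\infty,\infty]$. We write $\mathcal L_M(\psi)$ for its value on the distribution that $\psi$ induces in $M$, and $V(M):=\inf_\psi\mathcal L_M(\psi)$. The *excess loss* of $\psi$ is $\mathcal L_M(\psi)-V(M)$.

Optimization over prediction heads is absorbed into $F$. So are negative samples, batch statistics, smoothness penalties, and penalties on the entropy or number of codes. The objective of Allen et al. has window 1.

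**Definition 3 (Soundness and Completeness).** An objective *accepts* an abstraction $\phi$ of $M$ if some minimizer of $\mathcal L_M$ has the form $\psi\circ\phi$. On a family of MDPs, the objective is *sound* if minimizers exist and are all Markov. It is *complete* if it accepts every admissible abstraction.

An objective that always returned the coarsest Markov abstraction, meaning one computable from every other, would be sound and complete.

## 3 Related Work

### 3.1 Lumpability and Kinematic Inseparability

For chains without actions, Definition 1 corresponds to the criterion of Rogers and Pitman (1981). It is a backward counterpart of bisimulation, and the two together correspond to strict lumpability (Buchholz, 1994). Kinematic inseparability is due to Misra et al. (2020). The gap between it and admissibility was pointed out by Allen et al. (2021, Appendix F), and is the starting point of this paper.

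### 3.2 Failures of Particular Objectives

Rakelly et al. (2021) show that certain mutual-information objectives are insufficient for control. Efroni et al. (2022) show that several standard methods retain exogenous noise or lose controllable state. Levine et al. (2024) find failures of the multistep inverse method of Lamb et al. (2022). They repair it for deterministic latent dynamics, using a window that grows with the diameter. More recent counterexamples concern latent self-prediction in linear-Gaussian systems (Liu, 2026), a single-step backward loss (Lutkus et al., 2026), and JEPA losses (arXiv:2612.26987). These results concern specified losses. Theorem 1 applies to every loss with a fixed window.

### 3.3 Double Sampling

Ni et al. (2024) and Jiang (2024) explain why the usual bisimulation losses are biased in stochastic environments. Sutton and Barto (2018, Section 11.6) show that the Bellman error is not determined by the distribution of observed features and rewards. These are the closest precedents for our question. They show that a particular ideal loss is unavailable, which leaves open whether some surrogate has the right minimizers. Corollary 1.1 rules out every fixed-window surrogate for bisimulation. Methods with stop-gradients, or with an adversary that reads the history (Freed et al., 2026), fall outside Definition 2.

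### 3.4 Techniques

The last step of Theorem 1 is Debreu's (1954) argument that lexicographic preferences have no utility function. The sequence of small rotations before it is the calculation behind Zeno dragging in quantum mechanics (Aharonov and Vardi, 1980). Theorem 4 uses the known principle that convex programs respect equitable partitions (Grohe et al., 2014).

## 4 Lower Bounds for Training Objectives

All proofs are in Appendix A. Theorems 1 and 3 also hold, with the same proofs, if encoders are required to be deterministic.

### 4.1 Soundness and Completeness Are Incompatible

**Theorem 1.** *For every $H\ge1$ there is a family of linear-Gaussian MDPs, with scalar actions and state dimension at most $2H+1$, on which no objective with window $H$ is both sound and complete.*

Reversing time gives a result for reward-based abstraction. Call an encoder a *bisimulation* if $(r,z')\perp x\mid(z,a)$, where $r$ is the reward.

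**Corollary 1.1.** *Allow the objective to depend on the joint distribution of the window and the rewards $r_0,\dots,r_{H-1}$. There is a family of linear-Gaussian MDPs with Gaussian rewards and dimension at most $2H+1$ on which no such objective accepts every deterministic bisimulation and has only bisimulations as minimizers.*

### 4.2 The Counterexample

Take $H=1$, and let all variables be standard normal. An action $a$ produces a coordinate $u$ with correlation $\alpha$. One step later, $u$ produces
$$v=u\cos\theta+w\sin\theta,$$
where $w$ is independent noise. Suppose that the state also displays $w$, next to $u$. Discarding $w$ is admissible, so a complete objective cannot prefer any use of it.

One possible use is to report $u\cos\delta+w\sin\delta$ in place of $u$. The encoded transitions then have exactly the distribution of the system with parameters $(\alpha\cos\delta,\theta-\delta)$. The angle changes to first order in $\delta$, while $\alpha$ changes only to second order. Many small rotations therefore take $\theta$ from $\pi/2$, where $v$ is noise, to $0$, where $v$ copies $u$, at an arbitrarily small cost in $\alpha$.

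Soundness requires that keeping an informative $v$ strictly lower the loss. Completeness requires that this gain be no larger than the gain from any increase in $\alpha$. Hence the optimal loss must jump at every $\alpha$, which is impossible for a monotone function. For larger $H$, a delay keeps $a$ and $v$ out of a common window.

### 4.3 Generic Systems Are Not Compressed

We next ask how much a sound objective must retain. A *system* $(D,b)$ of dimension $d$ consists of a matrix and a vector with $DD^\top+bb^\top\prec I$. Its dynamics are
$$x'=Dx+ba+\mathcal N(0,\ I-DD^\top-bb^\top),\qquad \mu=\mathcal N(0,I).$$
Let $E_k$ be the span of the first $k$ coordinate vectors. Let $\Sigma(k,d)$ be the set of systems with $b\in E_k$ and $DE_k\subseteq E_k$. In these systems, projection onto $E_k$ is Markov, because the discarded coordinates are uncorrelated with all past actions and with all past and present retained coordinates.

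An encoder *ignores* a unit vector $e$ if, up to a null set, it depends on $x$ only through its projection onto $e^\perp$.

**Theorem 2.** *Let an objective with window 1 be sound on systems of all dimensions, and suppose that $V(D,b)$ is locally Lipschitz in each dimension. For $2\le k\le d$, the systems for which some minimizer ignores some direction form a nowhere dense subset of $\Sigma(k,d)$.*

The encoders here may be nonlinear. The Lipschitz assumption holds whenever the objective is an infimum, over heads, of the expectation of a uniformly bounded loss on a fixed number of independent transitions. Such an objective is Lipschitz in total variation, encoding contracts total variation, and the nondegenerate Gaussian law of $(x,a,x')$ is locally Lipschitz in $(D,b)$.

### 4.4 Finite MDPs

In finite MDPs we obtain a quantitative version of the obstruction.

**Theorem 3.** *Let $H\ge1$ and $L,m\ge2$ be integers, and put $n=2HL+1$. Suppose that an objective with window $H$ takes values in $[0,1]$ and is complete on two-action MDPs with at most $4n$ states. Then some two-action MDP $M$ with $n$ states has an encoder $\psi$ with*
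$$\Delta(\psi)\ge\frac1{16m(n+1)}\qquad\text{and}\qquad \mathcal L_M(\psi)-V(M)\le m^{-(L-1)}.$$
*On the same MDP, under $\mathcal L_{Inv}+\mathcal L_{Ratio}$ with optimal heads, the loss of any encoder $\psi$ exceeds that of an injective abstraction by at least $\Delta(\psi)^2/(n+2)^2$.*

Here $\mathcal L_{Inv}$ and $\mathcal L_{Ratio}$ are the losses of Allen et al. The first is the cross-entropy for predicting $a$ from $(z,z')$. The second is the cross-entropy for distinguishing consecutive pairs from equally many independent pairs. For fixed $H$ and $m=n$, a defect of $\Omega(n^{-2})$ costs $\Omega(n^{-6})$ under these losses, but only $n^{-\Omega(n)}$ under the complete objective.

## 5 Training a Two-Sided Abstraction

The counterexamples discard information that says nothing about the abstract past but does predict the abstract future. We now show that information irrelevant in both directions can always be discarded.

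**Definition 4 (Two-Sided Abstraction).** An abstraction is *two-sided* if
$$x'\perp(z,a)\mid z'\qquad\text{and}\qquad x\perp(a,z')\mid z .$$

The first condition makes the abstraction Markov. The second is bisimulation without rewards. Kinematic inseparability abstractions are two-sided. So is the projection $(s,e)\mapsto s$, when $s$ is the state of any MDP and $e$ is an independent stationary Markov chain. This projection is generally not a kinematic inseparability abstraction.

**Targets.** The latent space is $[-1,1]^{\mathbb N}$. A *target* is the sine or cosine of a rational linear form in the action and finitely many latent coordinates, marked either *past* or *future*. List the targets as $h_1,h_2,\dots$ so that:

- each marked target occurs infinitely often;
- $h_i$ involves only latent coordinates with index below $i$;
- the vector of coefficients of those coordinates has Euclidean norm at most $i$.

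This is possible because there are countably many targets and each is eligible at all large indices.

**Objective.** Coordinate $i$ predicts its target in the adjacent timestep. With $\lambda_i=10^{-i^2}$, set
$$\mathcal L_{Two}:=\mathbb E\Big[\sum_{i\text{ past}}\lambda_i\big(z_i'-h_i(a,z)\big)^2+\sum_{i\text{ future}}\lambda_i\big(z_i-h_i(a,z')\big)^2\Big].$$
Subscripts here denote coordinates. The objective is bounded, has window 1, and does not depend on the MDP.

**Theorem 4.** *In every MDP of Section 2, $\mathcal L_{Two}$ is strictly convex on deterministic encoders and has a unique minimizer among all encoders, up to null sets. This minimizer is a two-sided Markov abstraction, and it is a function of every two-sided abstraction.*

Thus soundness is compatible with accepting all two-sided abstractions. By Theorem 1, it is incompatible with accepting all admissible ones.

## 6 Conclusion

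A fixed-window objective computed from encoded data can be less restrictive than kinematic inseparability, but it cannot reach all the abstractions allowed by the conditions of Allen et al. while remaining sound. Going further in general requires something outside Definition 2, such as frozen targets, a head that reads raw observations, or a window adapted to the environment.

Our exact impossibility result uses continuous states. For finite MDPs we prove only that a bounded complete objective has a very small margin. We also do not claim that the two-sided abstraction is the best achievable on each individual MDP.

## Appendix A: Proofs

All the lower bounds use the following comparison. Say that an encoder $q$ on $M$ *simulates* an MDP $N$ if the encoded window in $M$ has the same distribution as the ground window $(x_0,a_0,\dots,x_H)$ in $N$. The two processes may differ over longer intervals.

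**Lemma A.1.** *If $q$ on $M$ simulates $N$, then $\mathcal L_M(\psi\circ q)=\mathcal L_N(\psi)$ for every encoder $\psi$ on $N$. Hence $V(M)\le V(N)$, with equality if $q$ is an accepted abstraction.*

**Proof.** Applying $\psi$ independently to each state of two identically distributed windows gives identically distributed results. This proves the identity and the inequality. If $\psi\circ q$ is a minimizer, then $V(M)=\mathcal L_N(\psi)\ge V(N)$. ∎

### A.1 Main Theorem

We first derive an inequality for one rotation, then iterate it, and finally use soundness to obtain uncountably many disjoint intervals.

**Proof of Theorem 1.**

**The family.** For $\alpha\in(0,1)$ and $\theta\in\mathbb R$, let $M(\alpha,\theta)$ have state $(u_1,\dots,u_H,w_1,\dots,w_H,v)$ and dynamics
$$u_1'=\alpha a+\sqrt{1-\alpha^2}\,g,\qquad w_1'=\tilde g,\qquad (u_{i+1}',w_{i+1}')=(u_i,w_i),$$
$$v'=u_H\cos\theta+w_H\sin\theta .$$
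Here $a,g,\tilde g$ are fresh independent standard normals. The standard Gaussian distribution is stationary. Let $N(\alpha,\theta)$ have state $(u_1,\dots,u_H,v)$ and the same dynamics, with a fresh standard normal in place of $w_H$. The family consists of all these MDPs. Suppose that an objective is sound and complete on it, and write $V(\alpha,\theta):=V(N(\alpha,\theta))$.

Discarding the $w_i$ from $M(\alpha,\theta)$ simulates $N(\alpha,\theta)$, and it is admissible. Under any abstract policy $\pi$, the current $w_i$ have not yet influenced any other coordinate. They are therefore independent of the abstract history, which gives the Density Ratio condition. The posterior of $a$ given $(x,x')$ is proportional to $\pi(da|z)\,p(u_1'|a)$, which gives the Inverse Model condition. By completeness and Lemma A.1,
$$V(M(\alpha,\theta))=V(\alpha,\theta).$$

**One rotation.** Let $\tau_t=(a_t,u,w,v)$, where $(u,w)$ is the value of $(u_1,w_1)$ at time $t+1$, and $v=u\cos\theta+w\sin\theta$ is the last coordinate at time $t+H+1$. The tuples $\tau_t$ are independent and identically distributed, and together they determine the trajectory.

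For $|\delta|<\pi/2$, let $q_\delta$ keep $v$ and replace each pair $(u_i,w_i)$ by $\tilde u_i=u_i\cos\delta+w_i\sin\delta$. Within a tuple, $a,\tilde u,v$ are jointly Gaussian with unit variances, and
$$\mathbb E[a\tilde u]=\alpha\cos\delta,\qquad \mathbb E[\tilde uv]=\cos(\theta-\delta).$$
The window $(z_0,a_0,\dots,z_H)$ contains the $a$-entry of $\tau_t$ only if $t\ge0$, and its $v$-entry only if $t\le-1$. Its distribution is therefore determined by the two displayed correlations. So $q_\delta$ simulates $N(\alpha\cos\delta,\theta-\delta)$, and
$$V(\alpha,\theta)\le V(\alpha\cos\delta,\theta-\delta).\tag{1}$$

**Many rotations.** Applying (1) with $\delta$ and then $-\delta$ gives $V(\alpha,\theta)\le V(\alpha\cos^2\delta,\theta)$. Thus $V$ is nonincreasing in $\alpha$. Applying (1) $m\ge2$ times with $\delta=\pi/(2m)$ gives
$$V(\alpha,\pi/2)\le V\big(\alpha\cos^m(\pi/(2m)),\,0\big).$$
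Since $\cos^m(\pi/(2m))\to1$, we conclude that
$$V(\alpha,\pi/2)\le V(\tilde\alpha,0)\qquad\text{whenever }0<\tilde\alpha<\alpha.\tag{2}$$

**A strict gap.** In $N(\alpha,\pi/2)$, the coordinate $v$ is fresh noise that influences nothing, so discarding it is admissible. Some minimizer $\psi$ therefore depends only on $(u_1,\dots,u_H)$. The process formed by these coordinates does not depend on $\theta$, so $\psi$ has loss $V(\alpha,\pi/2)$ in $N(\alpha,0)$ as well.

In $N(\alpha,0)$, the pair $(v_t,a_{t-H-1})$ is independent of $z_t$ and has correlation $\alpha>0$. Hence $\psi$ is not Markov there, and by soundness it is not a minimizer. This gives
$$V(\alpha,0)<V(\alpha,\pi/2).\tag{3}$$

By (2) and (3), the open intervals $\big(V(\alpha,0),V(\alpha,\pi/2)\big)$ for $\alpha\in(0,1)$ are nonempty and pairwise disjoint. There are uncountably many of them, and each contains a rational number. This is a contradiction. ∎

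**Proof of Corollary 1.1.** Use the same coordinates, with actions that have no effect. Let $v'$ be a fresh standard normal, shift the pairs $(u_i,w_i)$ as before, and set
$$u_1'=v\cos\theta+g\sin\theta,\qquad w_1'=v\sin\theta-g\cos\theta,\qquad r=\alpha u_H+\sqrt{1-\alpha^2}\,\tilde g .$$
Discarding the $w_i$ is a bisimulation. Let $N(\alpha,\theta)$ be the resulting MDP.

Form a tuple $(r_{t+H},u,w,v)$ from $v$ at time $t$ and $(u_1,w_1)$ at time $t+1$. These tuples are independent, with the same distribution as $\tau_t$ above. A window contains the $v$-entry only if $t\ge0$, and the reward entry only if $t\le-1$. Hence (1) and (2) hold by the same argument.

At $\theta=\pi/2$, discarding $v$ is a bisimulation, so some minimizer $\psi$ ignores $v$. To obtain (3), it suffices to show that $\psi$ is not a bisimulation at $\theta=0$. Since $a$ is independent of $(x,z)$, any bisimulation satisfies
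$$\mathbb E[f(r,z')\mid x]=\mathbb E[f(r,z')\mid x,z]=\mathbb E[f(r,z')\mid z]$$
for integrable $f$. By induction on $k$, $\mathbb E[r_{t+k}|x_t]$ is then almost surely a function of $z_t$. But at $\theta=0$ we have $\mathbb E[r_{t+H}|x_t]=\alpha v_t$, which is nonconstant and independent of the output of $\psi$. This proves (3), and the contradiction follows. ∎

### A.2 Generic Systems

The proof uses two lemmas. The first says that a Markov encoder must ignore any direction that it observes only through noise. The second says that a projection onto a proper invariant subspace cannot be optimal on an open set of systems.

For $x\sim\mathcal N(0,I)$ and any random variable $Y$, put
$$\chi_Y(\xi):=e^{|\xi|^2/2}\,\mathbb E[e^{i\xi\cdot x}\mid Y].$$
Let $e$ be a unit vector and $P$ the projection onto $e^\perp$. Since $e\cdot x$ is independent of $Px$, the following are equivalent:

- $\mathbb E[f(Y)|x]$ is a function of $Px$ for every bounded $f$;
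- $e\cdot x$ is independent of $(Y,Px)$;
- $\chi_Y(\xi+se)=\chi_Y(\xi)$ almost surely, for all $\xi$ and $s$.

For $Y=z$, they say that the encoder ignores $e$. The third form shows that the ignored directions are the unit vectors of a subspace $U$, and that the encoder depends only on the projection of $x$ onto $U^\perp$.

For $0\le t<1$, let $C_{e,t}$ be the channel that replaces the component $e\cdot x$ by $t\,e\cdot x+\sqrt{1-t^2}\,g$, where $g$ is a fresh standard normal.

**Lemma A.2.** *Let $D$ be invertible, and let $\psi$ be a Markov encoder for $(D,b)$ with ignored subspace $U$. Then $U^\perp$ contains $b$ and is $D$-invariant. If $\psi=\psi_0\circ C_{e,t}$, then $e\in U$.*

**Proof.** Suppose first that $\psi=\psi_0\circ C_{e,t}$, and let $y'$ be the output of the channel on $x'$. For bounded $f=f(z,a)$, the Markov property gives
$$\mathbb E[f|x']=\mathbb E[f|x',z']=\mathbb E[f|z'].$$
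The two outer expressions are equal and conditionally independent given $y'$, so they are a function of $y'$. Given $Px'=Py'$, the pair $(e\cdot x',e\cdot y')$ has a positive density on $\mathbb R^2$. It follows that $\mathbb E[f|x']$ depends only on $Px'$.

Apply the equivalence above to $x'$ and $Y=(z,a)$. It shows that
$$e^{|\xi|^2/2}\,\mathbb E[e^{i\xi\cdot x'}\mid z,a]=\chi_z(D^\top\xi)\exp\!\big(i(b\cdot\xi)a+(b\cdot\xi)^2/2\big)$$
is unchanged by $\xi\mapsto\xi+se$. Compare $\xi=0$ with $\xi=e$ and average over $z$, using $\mathbb E\chi_z=1$ and $z\perp a$. This gives $b\cdot e=0$. The exponential factors then cancel, and since $D^\top$ is onto, we obtain $D^\top e\in U$.

Every unit vector $e\in U$ satisfies $\psi=\psi\circ C_{e,0}$. Hence $U\perp b$ and $D^\top U\subseteq U$, which proves the first claim. Invertibility gives $D^\top U=U$, so $D^\top e\in U$ implies $e\in U$. This proves the second claim. ∎

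If $KK^\top\preceq I$, comparing covariances shows that the channel $x\mapsto Kx+\mathcal N(0,I-KK^\top)$ simulates the system $(KDK^\top,Kb)$ for window 1. By Lemma A.1,
$$V(D,b)\le V(KDK^\top,Kb).\tag{4}$$
If equality holds, then a minimizer for the second system, composed with this channel, is a minimizer for the first. Also, (4) shows that $V$ is invariant under orthogonal changes of coordinates.

Call a system in $\Sigma(k,d)$ *regular* if $D$ has distinct nonzero eigenvalues and $b,Db,\dots,D^{k-1}b$ span $E_k$. Regular systems form the complement of the zero set of a nonzero polynomial, so they are open and dense.

**Lemma A.3.** *Assume the hypotheses of Theorem 2, and let $2\le k\le j<d$. For a system in $\Sigma(k,d)\cap\Sigma(j,d)$, let $(D_0,b_0)$ be its restriction to $E_j$. The identity $V(D,b)=V(D_0,b_0)$ does not hold throughout any nonempty relatively open subset of $\Sigma(k,d)\cap\Sigma(j,d)$.*

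**Proof.** Suppose that it does. Let $c\in\mathbb R^j$ consist of the first $j$ entries of column $j+1$ of $D$. With the other entries held fixed, the identity holds for all $(D_0,b_0)$ in a small ball $O_0\subset\Sigma(k,j)$ of regular systems and all $c$ in a ball $O_1\subset\mathbb R^j$.

**The optimal loss is flat.** For $y\in\mathbb R^j$, the $j\times d$ matrix
$$K_\epsilon=(I+\epsilon^2yy^\top)^{-1/2}\,[\,I_j\ \ \epsilon y\ \ 0\,]$$
has orthonormal rows. Since $b\in E_j$ and $DE_j\subseteq E_j$,
$$K_\epsilon DK_\epsilon^\top=D_0+\epsilon cy^\top+O(\epsilon^2),\qquad K_\epsilon b=b_0+O(\epsilon^2).$$
By (4) and the Lipschitz assumption, for both signs of $\epsilon$ and locally uniformly on $O_0$,
$$V(D_0+\epsilon cy^\top,b_0)\ge V(D_0,b_0)-O(\epsilon^2).\tag{5}$$

Let $R=\mathbb R^k$ if $j=k$, and let $R=E_k^\perp\subset\mathbb R^j$ if $j>k$. For $y\in R$ and small $\epsilon$, the perturbed system remains in $O_0$. We may therefore apply (5) from both endpoints, which shows that $V$ has derivative zero along $cy^\top$ throughout $O_0$. As $c$ ranges over $O_1$ and $y$ over $R$, these matrices span all matrices with rows in $R$. Hence $V(D_0,b_0)$ is unchanged when a sufficiently small matrix with rows in $R$ is added to $D_0$.

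**Case $j=k$.** Since $k\ge2$, there is a unit vector $e\perp b_0$. Take $K=I-(1-t)ee^\top$ with $t<1$ close to 1. Then $Kb_0=b_0$, so flatness gives equality in (4) for $(D_0,b_0)$. Some minimizer therefore factors through $C_{e,t}$. It is Markov by soundness, so Lemma A.2 gives a proper invariant subspace containing $b_0$. This contradicts regularity.

**Case $j>k$.** Take $K=\mathrm{diag}(I_k,tI_{j-k})$ with $t<1$ close to 1. Then $Kb_0=b_0$, and $KD_0K^\top$ differs from $D_0$ only in its last $j-k$ columns. Again equality holds in (4). By soundness and Lemma A.2, some minimizer ignores the last $j-k$ coordinates. Thus, throughout $O_0$, the value $V(D_0,b_0)$ equals the value of the restriction to $E_k$. This contradicts the first case, applied in dimension $j$. ∎

**Proof of Theorem 2.** Suppose that the exceptional systems are dense in some nonempty open set. Shrink it to a small ball $O$ of regular systems. Because the eigenvalues are simple, the invariant subspaces containing $E_k$ form finitely many continuous, mutually separated branches over $O$.

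At an exceptional system in $O$, Lemma A.2 shows that a minimizer factors through projection onto a proper invariant subspace $S$ containing $b$. By regularity, $S\supseteq E_k$. By Lemma A.1,
$$V(D,b)=V(D|_S,b).$$
For each branch, this equality defines a closed subset of $O$. These finitely many closed sets have a dense union, so one of them has an interior point.

Let $j<d$ be the dimension of that branch. Rotate coordinates, fixing $E_k$, so that $S=E_j$ at the interior point. For all nearby systems in $\Sigma(k,d)\cap\Sigma(j,d)$, the branch is still $E_j$, because the branches are separated. The equality holds for all of these systems, contradicting Lemma A.3. ∎

### A.3 Finite MDPs

We replace the rotation with an exchange between neighboring stages of a chain of bits. A small loss at one stage pays for a larger gain at the next, and nesting these exchanges gives an exponentially long counter.

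**Proof of Theorem 3.**

**The family.** For $\boldsymbol\rho\in[0,1)^L$, the MDP $N(\boldsymbol\rho)$ cycles through a root state and $L$ stages, each lasting $H$ steps. During stage $j$, the state records the position in the cycle and a sign $s_j$. Let $s_0\in\{\pm1\}$ be the action taken at the root. Other actions have no effect. On entering stage $j$, the sign $s_j$ is set equal to $s_{j-1}$ with probability $(1+\rho_j)/2$.

There are $n$ states, and each non-root state has stationary probability $1/(n+1)$. Write $V(\boldsymbol\rho):=V(N(\boldsymbol\rho))$.

**One exchange.** We claim that for $1\le j<L$ and $0\le\eta<1-\rho_{j+1}$,
$$V(\dots,\rho_j,\rho_{j+1},\dots)\le V(\dots,(1-\eta)\rho_j,\ \rho_{j+1}+\eta,\dots).\tag{6}$$
Enlarge the MDP as follows. When $s_j$ is drawn, also draw $s_{j+1}$ and an independent coin with success probability $t=\eta/(1-\rho_{j+1})$. Store both during stage $j$, and use the stored sign in stage $j+1$. The enlarged MDP has at most $n+6H\le4n$ states.

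Discarding the stored variables simulates $N(\boldsymbol\rho)$, and it is admissible. Given the current abstract state, the stored variables are independent of the abstract history under any abstract policy $\pi$. The action posterior is proportional to $\pi(a|z)(1+\rho_1as_1)$ at the root and equals $\pi(a|z)$ elsewhere. By completeness, the enlarged MDP has optimal loss $V(\boldsymbol\rho)$.

Now consider the abstraction that, during stage $j$, reports the position and the sign $\tilde s_j$, where $\tilde s_j=s_{j+1}$ if the coin succeeds and $\tilde s_j=s_j$ otherwise. It leaves other states unchanged. The sign $\tilde s_j$ is uniform, and
$$\mathbb E[s_{j-1}\tilde s_j]=\rho_j(1-t+t\rho_{j+1})=(1-\eta)\rho_j,$$
$$\mathbb E[\tilde s_js_{j+1}]=(1-t)\rho_{j+1}+t=\rho_{j+1}+\eta .$$
Different cycles are independent, and a window shows at most two consecutive members of $(s_0,\dots,s_L)$ from each cycle. The law of two uniform signs is determined by their correlation. So this abstraction simulates the MDP on the right of (6), and Lemma A.1 proves the claim.

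**The counter.** Let $\rho=1/(2m)$ and start from $\boldsymbol\rho=(\rho,0,\dots,0)$. Define procedures $\mathrm{Run}(j)$, each called when $\rho_j=\rho$.

- $\mathrm{Run}(L)$ sets $\rho_L$ to 0. Call this a *drop*.
- For $j<L$, $\mathrm{Run}(j)$ repeats the following $m$ times: use (6) to raise $\rho_{j+1}$ to $\rho$, then call $\mathrm{Run}(j+1)$.

No coordinate ever exceeds $\rho$, and each exchange has $0\le\eta\le\rho$. Throughout $\mathrm{Run}(j)$, therefore, $\rho_j\ge\rho(1-\rho)^m\ge\rho/2$. In particular, all coordinates are at least $1/(4m)$ just before each drop.

$\mathrm{Run}(1)$ performs $m^{L-1}$ drops. Exchanges never decrease $V$, and $V$ stays in $[0,1]$. Hence some drop increases $V$ by at most $m^{-(L-1)}$. Let $M$ be the MDP just before that drop.

After the drop, $s_L$ is independent noise, and discarding it is admissible. Let $\psi$ be a minimizer after the drop that ignores $s_L$. It has the same loss in $M$, so its excess loss there is at most $m^{-(L-1)}$.

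**The defect.** The defect is the total variation distance between the law of $(z,a,z',x')$ and the law obtained by redrawing $x'$ given $z'$ alone. Conditioning on $(x',z')$ instead of $(z,a,z')$ gives the equivalent expression
$$\Delta(\psi)=\mathbb E\,\mathrm{TV}\big(\Pr((z,a)\in\cdot\mid x'),\ \Pr((z,a)\in\cdot\mid z')\big).\tag{7}$$

For each non-root position $p=1,\dots,HL$, let $\kappa_p$ be the total variation distance between the codes of its two states. Put $\kappa_0=1$, since the root action is observed exactly. As $\kappa_{HL}=0$, some $p$ has $\kappa_{p-1}>1/2\ge\kappa_p$.

Let $Q_+$ and $Q_-$ be the laws of $(z,a)$ given that $x'$ is each of the two states at position $p$. The sign at $p$ has correlation at least $1/(4m)$ with the preceding sign, so
$$\mathrm{TV}(Q_+,Q_-)\ge\frac{\kappa_{p-1}}{4m}\ge\frac1{8m}.$$
The code distributions of the two states share mass $1-\kappa_p\ge1/2$. Applying the triangle inequality in (7) on this shared mass gives
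$$\Delta(\psi)\ge\frac{1-\kappa_p}{n+1}\,\mathrm{TV}(Q_+,Q_-)\ge\frac1{16m(n+1)} .$$

**The objective of Allen et al.** Let $\psi$ now be any encoder on $M$. Write $\mathbb E_0$ for expectation over independent copies $(x,z)$ and $(x',z')$. Put
$$W=\frac{\Pr(x'|x)}{\mu(x')}\le n+1,\qquad \bar W=\mathbb E_0[W\mid z,z'].$$
Let $e_I$ and $e_R$ be the amounts, in nats, by which the two losses exceed their values for an injective abstraction. Then $e_I=I(a;x,x'\mid z,z')$.

The optimal contrastive predictions from ground states and from codes are $W/(1+W)$ and $\bar W/(1+\bar W)$. The training pairs have density $(1+W)/2$. By Pinsker's inequality and Cauchy–Schwarz,
$$e_R\ge\mathbb E_0\frac{(W-\bar W)^2}{(1+W)(1+\bar W)^2}\ge\frac{(\mathbb E_0|W-\bar W|)^2}{2(n+2)^2}.$$

In the joint law of $(x,z,a,x',z')$, first replace $\Pr(a|x,x')$ by $\Pr(a|z,z')$, and then replace $W$ by $\bar W$. The law of $(z,a,z')$ is unchanged, and $x'$ is now drawn given $z'$ alone. Adding the total variation costs of the two replacements gives
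$$\Delta(\psi)\le\sqrt{e_I/2}+\tfrac12\mathbb E_0|W-\bar W|\le\sqrt{e_I/2}+(n+2)\sqrt{e_R/2}\le(n+2)\sqrt{e_I+e_R}.\qquad∎$$

### A.4 The Two-Sided Objective

Convexity shows that the minimizer is a function of every two-sided abstraction. The decay of the weights shows that late coordinates almost solve their own regression problems, which makes the minimizer itself two-sided.

**Proof of Theorem 4.** The weights satisfy
$$\sum_{i>k}i^2\lambda_i\le\frac{\lambda_k}{40k}\qquad(k\ge1).\tag{8}$$

**Convexity.** Let $y_i$ denote $z_i'$ for a past target and $z_i$ for a future target. By stationarity, replacing the $i$th squared error by
$$\ell_i=\tfrac12\big(z_i^2+(z_i')^2\big)-2y_ih_i+h_i^2$$
does not change the objective. Fix $a$ and differentiate along a line in $(z,z')$, writing dots for derivatives. Put $s_i=\dot z_i^2+(\dot z_i')^2$ and $S_i=\sum_{k<i}s_k$. Then $\dot h_i^2\le i^2S_i$ and $|\ddot h_i|\le i^2S_i$. Using $|h_i-y_i|\le2$ and $4|\dot y_i\dot h_i|\le s_i/2+8\dot h_i^2$, we get
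$$\ddot\ell_i=s_i+2\dot h_i^2+2(h_i-y_i)\ddot h_i-4\dot y_i\dot h_i\ \ge\ \tfrac12s_i-10i^2S_i .$$
By (8), every initial partial sum satisfies $\sum_i\lambda_i\ddot\ell_i\ge\frac14\sum_i\lambda_is_i$. The series $\ell=\sum_i\lambda_i\ell_i$ converges uniformly. It is therefore strongly convex in $(z,z')$ for the $\lambda$-weighted Euclidean norm.

**Existence and uniqueness.** Deterministic encoders $g$ form a closed, bounded, convex subset of the Hilbert space with squared norm $\mathbb E\sum_i\lambda_ig_i(x)^2$. The objective is continuous and strongly convex on this set, so it has a unique minimizer $g$ there. For an encoder that is not almost surely deterministic, Jensen's inequality given $(x,a,x')$ shows that replacing it by its mean strictly lowers the loss. So $g$ is the unique minimizer among all encoders.

**Coarseness.** Let $\phi$ be two-sided, and put $\bar g(x)=\mathbb E[g(x)|\phi(x)]$. The two conditions of Definition 4 give
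$$\mathbb E\big[(g(x),g(x'))\mid\phi(x),a,\phi(x')\big]=(\bar g(x),\bar g(x')).$$
By Jensen's inequality, $\bar g$ is also a minimizer. Hence $g=\bar g$, which is a function of $\phi$.

**Two-sidedness.** Define $m_i(x')=\mathbb E[h_i(a,g(x))|x']$ for a past target, and $m_i(x)=\mathbb E[h_i(a,g(x'))|x]$ for a future target. These functions take values in $[-1,1]$. Let $\epsilon_i=\|g_i-m_i\|_{L^2(\mu)}$.

Replace coordinate $g_i$ by $m_i$, and consider the original squared errors. Terms before $i$ do not change. Term $i$ decreases by $\lambda_i\epsilon_i^2$, because $h_i$ does not involve coordinate $i$. For $k>i$, the target $h_k$ moves by at most $k|g_i-m_i|$, so term $k$ increases by at most $4k\lambda_k\epsilon_i$. Since $g$ is a minimizer, (8) gives
$$\epsilon_i\le\frac4{\lambda_i}\sum_{k>i}k\lambda_k\le\frac1{10i}.$$

Fix a marked target. Along its infinitely many occurrences, $m_i$ is a single function $m$, and $g_i\to m$ in $L^2(\mu)$. Hence $m$ is almost surely a function of $g$. The targets determine all finite-dimensional characteristic functions, and so they determine conditional laws. It follows that the law of $(a,g(x))$ given $x'$ depends only on $g(x')$, and the law of $(a,g(x'))$ given $x$ depends only on $g(x)$. Thus $g$ is two-sided.

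**The Markov property.** We finish with the induction of Rogers and Pitman, also used by Allen et al. Start at any time, and suppose that $x_t$ has law $\mu(\cdot|z_t)$ given the abstract history since then. This is true at the starting time. Given that history and $a_t$, the next state has the same law as it has given $(z_t,a_t)$ alone. By the first condition of Definition 4, conditioning further on $z_{t+1}$ gives $\mu(\cdot|z_{t+1})$. So $x_t$ is independent of every finite abstract history given $z_t$, which is Definition 1. ∎
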